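\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tcolorbox,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Depth Forces Half:\\ An Analysis of Hessian Outliers at Every Global Minimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deng et al.\ showed that a depth-$L$ linear network trained on balanced data has $r^2$ Hessian eigenvalues equal to $L$ above a bulk at $1$, where $r$ is the rank of the target. They attributed this structure to the architecture. Their network is one point of an unbounded set of global minima. We ask which of its eigenvalues are present at all of them.

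We prove that exactly $r(r+1)/2$ eigenvalues are forced to grow linearly with depth, for any nonsingular input covariance and any widths that can fit the target. The other outliers can be lowered only by making the minimum sharper: on balanced data, every global minimum obeys $\lambda_k\lambda_{r^2+1-k}\ge L^2$. These bounds come from a Kronecker-product lower bound on the Hessian that is tight as $L\to\infty$. At every finite depth we also find the exact number of eigenvalues that stay away from zero. On balanced data with $L>r$, this determines the infimum of every Hessian eigenvalue over all global minima.
\end{abstract}

\section{Introduction}
The curvature of the loss at a minimum limits the step size that an optimizer can use and sets its local rate of convergence. In trained neural networks this curvature is very uneven. A few Hessian eigenvalues stand far above the rest \cite{sagun,ghorbani}, and the outliers have been traced to the class structure of the data \cite{papyan}.

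Deng, Liao, Ouyang, Pang and Yang \cite{deng} showed that uneven data are not needed. They train a depth-$L$ linear network from a balanced, aligned initialization, with whitened inputs and a target whose $r$ nonzero singular values equal $1$. With input and output dimensions $d_0\le d_L$, the nonzero Hessian spectrum converges to
\begin{equation}\label{eq:source}
\underbrace{L,\dots,L}_{r^2\text{ dominant}},\qquad \underbrace{1,\dots,1}_{r(d_0+d_L-2r)\text{ bulk}}.
\end{equation}
Spectra of balanced networks with general singular values appear in \cite{ghosh,singh26}.

The Hessian, however, changes as one moves along the set of global minima. What is known over this whole set concerns mainly its largest eigenvalue and its trace. Mulayoff and Michaeli \cite{mulayoff} found the least sharpness for whitened inputs, and Marion and Chizat \cite{marion} proved a lower bound linear in depth for scalar outputs. Kamber and Parhi \cite{kamber} expressed the sharpness of each minimum, and Fang, Calhoun and Bi \cite{fang} studied its least value for general inputs. Gatmiry et al.\ \cite{gatmiry} related the least trace to the nuclear norm of the target. Al Mamun, Prapti and Ameen \cite{mamun} bound the rank and products of eigenvalues when the layer imbalances are prescribed. Here the imbalances are free, and we want the least value of each individual eigenvalue.

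\begin{center}
\begin{tcolorbox}[colback=blue!5!white,colframe=blue!75!black,title=Key Question]
\textbf{Q1:} Which eigenvalues in \eqref{eq:source} does the architecture force? That is, how small can the $k$-th largest Hessian eigenvalue be at a global minimum?
\end{tcolorbox}
\end{center}

\textbf{Depth forces $r(r+1)/2$ of the $r^2$ outliers, and it does not force a gap.} Our contributions are as follows.
\begin{itemize}
\item \textbf{C1 (Forced Outliers):} Every global minimum has $r(r+1)/2$ eigenvalues of order at least $L$, and this number is optimal. More generally, minimizing any continuous, monotone, homogeneous function of the spectrum reduces, as $L\to\infty$, to a problem in a single $r\times r$ matrix.
\item \textbf{C2 (Price of Removal):} The other $r(r-1)/2$ outliers obey product inequalities whose exponents are given by Tur\'an's theorem. On balanced data these are sharp at large depth. They imply that all $r^2$ outliers are present wherever gradient descent with step size of order $1/L$ is stable.
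\item \textbf{C3 (Exact Count at Every Depth):} The number of eigenvalues bounded away from zero on the set of minima is the value $C_L$ of an explicit integer program. It equals $r(r+1)/2$ once $L\ge r+2$.
\end{itemize}

\section{Preliminary}
\textbf{Notation.} We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\succeq$ for the Loewner order. Matrices are vectorized by rows, so for symmetric $A,B$ the operator $A\otimes B$ sends $Z$ to $AZB$. The set $\mathbb N$ contains $0$.

\smallskip\noindent\textbf{Deep Linear Neural Network.} The layers are $W^l\in\R^{d_l\times d_{l-1}}$ for $1\le l\le L$. We put $W^{k:l}=W^k\cdots W^l$, and an empty product is the identity.

\smallskip\noindent\textbf{Loss Function.} Let $\Sigma=\mathbb E[\mathbf x\mathbf x^\top]\succ0$ and $\Phi=\mathbb E[\mathbf y\mathbf x^\top]\Sigma^{-1}$. Up to a constant, the population squared loss is $\frac12\|(W^{L:1}-\Phi)\Sigma^{1/2}\|_F^2$. When the widths allow it, the set of global minima is
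\[
\M=\{W: W^{L:1}=\Phi\}.
\]
Let $r$ be the rank of $\Phi$. We fix a compact singular value decomposition
\[
\Psi:=\Phi\Sigma^{1/2}=USV^\top,\qquad S=\diag(s_1,\dots,s_r),\quad s_1\ge\dots\ge s_r>0 .
\]

\noindent\textbf{Gauss--Newton Decomposition.} On $\M$ the residual vanishes, so the Hessian equals its outer-product part $J^\top J$, where $J$ is the Jacobian of $W\mapsto W^{L:1}\Sigma^{1/2}$. As in \cite{singh21,deng}, its nonzero eigenvalues are those of $G=JJ^\top$, namely
\begin{equation}\label{eq:G}
G=\sum_{l=1}^L A_l\otimes B_l,\qquad A_l=W^{L:l+1}(W^{L:l+1})^\top,\quad B_l=\Sigma^{1/2}(W^{l-1:1})^\top W^{l-1:1}\Sigma^{1/2}.
\end{equation}
Note that $A_L=I$ and $B_1=\Sigma$. Let $\lambda_1(W)\ge\lambda_2(W)\ge\cdots$ be the eigenvalues of $G$, continued by zeros. Question Q1 asks for
\[
\lambda_k^*:=\inf_{W\in\M}\lambda_k(W).
\]

\noindent\textbf{Counting Function.} For $0\le j\le\min\{a,b\}$ define
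\begin{equation}\label{eq:C}
C_L(a,j,b)=\min_{\substack{e\in\mathbb N^L\\ e_1+\dots+e_L=j}}\Big[\sum_{p\le q}e_pe_q+e_1(a-j)+e_L(b-j)\Big].
\end{equation}
We abbreviate $C_L=C_L(d_0,r,d_L)$ and $c_m=C_m(r,r,r)$; when we write $C_{L+1}$, the input and output dimensions are unchanged. The first sum in \eqref{eq:C} equals $\frac12(j^2+\sum_pe_p^2)$. Hence $c_1=r^2$ and $c_r=r(r+1)/2$. Also $C_L\ge C_{L+1}\ge r(r+1)/2$ for $L\ge2$, and $C_L=r(r+1)/2$ for $L\ge r+2$.

\section{Hessian Outlier Theory}
\subsection{Theorem Assumptions}
\begin{assumption}[Realizable Target]\label{as:real}
We have $L\ge2$, $\Sigma\succ0$ and $1\le r\le\min_l d_l$.
\end{assumption}

\begin{assumption}[Balanced Data]\label{as:bal}
We have $\Sigma=I$ and $s_1=\dots=s_r=1$.
\end{assumption}

\noindent\textbf{Remark.} Assumption~\ref{as:real} is in force throughout. Assumption~\ref{as:bal} is the data model of \cite{deng}, and our two theorems do not use it. We assume nothing about the initialization or the training algorithm.

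\subsection{Main Result}
The summands of \eqref{eq:G} need not commute, so the spectrum of $G$ cannot be read off layer by layer. Our first result bounds their sum by a single Kronecker product. For an $r\times r$ matrix $P\succ0$, put
\[
\K_P=(UPU^\top)\otimes(VSP^{-1}SV^\top),\qquad \gamma=\|\Phi\|^{-2/L}.
\]

\begin{lemma}[Kronecker Floor]\label{lem:floor}
\leavevmode
\begin{enumerate}
\item For every $W\in\M$ there is $P\succ0$ with $G(W)\succeq L\gamma\,\K_P$.
\item For every $P\succ0$ there is $W\in\M$ with $\|G(W)-L\K_P\|\le b$, where $b$ depends only on $P$ and the data.
\end{enumerate}
\end{lemma}

\noindent\textbf{Explain.} The factors of $\K_P$ are the Gram matrices of the two-term factorization $\Psi=(UP^{1/2})(P^{-1/2}SV^\top)$. For fixed data $\gamma\to1$ as $L\to\infty$, so the operators $L\K_P$ form the exact lower envelope of all Hessians at large depth. On balanced data, $\gamma=1$ and the nonzero eigenvalues of $\K_P$ are the $r^2$ ratios $p_i/p_j$ of eigenvalues of $P$. The $r$ diagonal ratios equal $1$, and the others come in reciprocal pairs. This is the source of the number $r(r+1)/2$.

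\begin{theorem}[Forced Outliers]\label{thm:main}
Let $\ell=L\gamma s_r^2$. At every $W\in\M$ the following hold.
\begin{enumerate}
\item \textbf{(Symmetric Half)} For $k\le r(r+1)/2$ we have $\lambda_k\ge L\gamma\pi_k$, where $\pi_k$ is the $k$-th largest of the numbers $s_is_j$, $i\le j$.
\item \textbf{(Mirror Law)} For $k\le r^2$ we have $\lambda_k\,\lambda_{r^2+1-k}\ge\ell^2$.
\item \textbf{(Price of Removal)} For $1\le m\le r-1$ we have $\lambda_1\,\lambda_{c_m}^{\,m}\ge\ell^{\,m+1}$.
\end{enumerate}
Moreover, fix the data. Let $f$ be a continuous function of the sorted spectrum that is nondecreasing in each entry and satisfies $f(t\lambda)=tf(\lambda)$ for $t\ge0$. Then
\begin{equation}\label{eq:limit}
\lim_{L\to\infty}\frac1L\inf_{W\in\M}f(\lambda(W))=\inf_{P\succ0}f(\lambda(\K_P)).
\end{equation}
In particular, $\lambda_k^*/L$ tends to $s_r^2$ for $k=r(r+1)/2$, and to $0$ for every larger $k$.
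\end{theorem}

\noindent\textbf{Explain.} For whitened inputs, part 1 with $k=1$ is the bound $\lambda_1\ge Ls_1^{2-2/L}$ of \cite{mulayoff}. Part 2 explains why all $r^2$ outliers appear at minima that gradient descent can settle in. Linear stability at step size $\eta$ requires $\lambda_1\le2/\eta$, and then
\[
\lambda_{r^2}\ge\eta\ell^2/2 .
\]
On balanced data with $\eta=1/L$, every stable global minimum therefore has $r^2$ eigenvalues in $[L/2,\,2L]$. Part 3 shows that each further batch of outliers costs one more power of the factor by which they are lowered.

\smallskip
Theorem~\ref{thm:main} identifies the eigenvalues that must grow with depth. At a fixed depth, more of them may be impossible to remove. The next theorem counts these exactly.

\begin{theorem}[Exact Count]\label{thm:count}
For every $W\in\M$ and $1\le j\le r$,
\[
\lambda_{C_L(d_0,j,d_L)}(W)\ \ge\ \lambda_{\min}(\Sigma)^{1/L}\,s_j^{\,2-2/L}.
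\]
Moreover, $\lambda_k^*=0$ for $k>C_L$. Thus $\lambda_k^*>0$ if and only if $k\le C_L$.
\end{theorem}

\noindent\textbf{Remark.} The count depends on the data only through $d_0$, $r$ and $d_L$, and it does not depend on the hidden widths. The program \eqref{eq:C} has appeared before in another role. Lehalleur and Rim\'anyi \cite{lehalleur} show that it gives the codimension of the variety $\{X_L\cdots X_1=0\}$, here with dimensions $(d_0,r,\dots,r,d_L)$. Our proofs do not use this fact.

\smallskip
On balanced data the bounds become exact values.

\begin{corollary}[Balanced Data]\label{cor:bal}
Suppose that Assumption~\ref{as:bal} holds.
\begin{enumerate}
\item \textbf{(Least Eigenvalues)} We have
\[
\lambda_k^*=\begin{cases}L,& k\le r(r+1)/2,\\ 1,& C_{L+1}<k\le C_L,\\ 0,& k>C_L.\end{cases}
\]
For $L>r$ these cases cover every $k$. For any remaining $k$, we have $1\le\lambda_k^*\le L$.
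\item \textbf{(Sharp Price)} Fix $\theta>1$ and $1\le m\le r-1$. There are global minima for which, as $L\to\infty$, we have $\lambda_1/L\to\theta^m$ and $\lambda_k/L\to1/\theta$ for all $c_{m+1}<k\le c_m$.
\item \textbf{(No Forced Gap)} If $L\ge4$, $d_1\ge d_0$ and $d_{L-1}\ge d_L$, there is a global minimum whose nonzero Hessian eigenvalues all equal $L$.
\end{enumerate}
\end{corollary}

The minimum in part 3 is as flat as the one in \eqref{eq:source} and has the same Hessian rank, yet it shows no bifurcation.

\smallskip\noindent\textbf{Proof Sketch.} Cutting the network at a hidden layer factors $\Psi$, so a small $A_l$ forces a large $B_{l+1}$. This bounds $G$ below by a congruent copy of a cyclic sum $\sum_lN_l\otimes N_{l-1}^{-1}$ of positive definite matrices (Lemma~\ref{lem:cut}). Let $P$ be the Karcher mean of the $N_l$. After normalizing by $P$, the logarithms of the summands add up to a scalar, and convexity of the exponential gives Lemma~\ref{lem:floor}. Theorem~\ref{thm:main} is then a statement about the spectrum of $\K_P$. For Theorem~\ref{thm:count} we remove one layer at a time (Lemma~\ref{lem:peel}). Each output direction on which $A_1$ is large contributes $d_0$ eigenvalues, and the other directions carry a network of smaller depth. Diagonal networks give the matching upper bounds (Lemma~\ref{lem:diag}).

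\section{Examples}
All numbers in this section come from the formulas above; we report no training experiments.

Take $\Sigma=\Phi=I_2$ and $P=\diag(\theta^{1/2},\theta^{-1/2})$. Set $W^1=P^{-1/2}$, $W^L=P^{1/2}$, and let every other layer be $I_2$. The eigenvalues of $G$ are
\[
(L-2)\theta+2\theta^{1/2},\qquad L-2+\theta^{1/2}+\theta^{-1/2}\ \ \text{(twice)},\qquad (L-2)\theta^{-1}+2\theta^{-1/2}.
\]
At $\theta=1$ we recover the four outliers of \eqref{eq:source}. As $\theta$ grows, three of them rise and one tends to zero.

Next take the dimensions simulated in \cite{deng}: $d_0=10$, $d_L=16$, $r=4$. The minimum \eqref{eq:source} has $16$ dominant and $72$ bulk eigenvalues. Corollary~\ref{cor:bal} gives the following ranges of $k$.
\begin{center}
\begin{tabular}{cccccc}
\toprule
$L$ & $C_L$ & $\lambda_k^*=L$ & only $1\le\lambda_k^*\le L$ proved & $\lambda_k^*=1$ & $\lambda_k^*=0$\\
\midrule
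2 & 40 & 1--10 & 11--16 & 17--40 & $k\ge41$\\
3 & 16 & 1--10 & 11--12 & 13--16 & $k\ge17$\\
4 & 12 & 1--10 & 11 & 12 & $k\ge13$\\
5 & 11 & 1--10 & none & 11 & $k\ge12$\\
$\ge6$ & 10 & 1--10 & none & none & $k\ge11$\\
\bottomrule
\end{tabular}
\end{center}
At every depth, the six removable outliers obey $\lambda_1\lambda_{16}\ge L^2$, $\lambda_1\lambda_{12}^2\ge L^3$ and $\lambda_1\lambda_{11}^3\ge L^4$.

\smallskip\noindent\textbf{Discussion Beyond Global Minima.} The operator \eqref{eq:G} does not involve the labels. All our lower bounds therefore hold for the outer-product Hessian at any point with $W^{L:1}\ne0$, once $\Phi$ is replaced by $W^{L:1}$. In this form they apply along the trajectory of any optimizer. We make no claim for nonlinear activations.

\section{Conclusion}
The spectrum \eqref{eq:source} has three parts with different causes. The architecture alone forces $r(r+1)/2$ outliers. The architecture together with a bound on sharpness forces the other $r(r-1)/2$. The gap to the bulk depends on which minimum is selected, and it can vanish at no cost in sharpness.

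Two questions remain open. On balanced data with $L\le r$, we have not determined $\lambda_k^*$ for $r(r+1)/2<k\le C_{L+1}$. On general data, \eqref{eq:limit} characterizes the limit of $\lambda_k^*/L$, but we have no closed form for it when $1<k<r(r+1)/2$.

\appendix
\section{Proof of Main Theorems}
\subsection{Notation and Standard Tools}
Recall that $G=\sum_lA_l\otimes B_l$, with $A_L=I$ and $B_1=\Sigma$, and that $\Psi=\Phi\Sigma^{1/2}=USV^\top$. The columns of $U$ span the range of $\Phi$, so $UU^\top\Phi=\Phi$. When we construct a network with narrower layers, we pad it with zeros; this changes neither its product nor $G$. We say that $G\succeq I$ \emph{on a subspace} if $\langle Z,GZ\rangle\ge\|Z\|_F^2$ for all $Z$ in it.

We use the Courant--Fischer theorem, and the fact that $A\succeq A'\succeq0$ and $B\succeq B'\succeq0$ imply $A\otimes B\succeq A'\otimes B'$. We also use two published results.
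\begin{itemize}
\item \textbf{Karcher mean} \cite{bhatia}. For real positive definite $N_1,\dots,N_L$ there is a real $P\succ0$ with $\sum_{l=1}^L\log(P^{-1/2}N_lP^{-1/2})=0$.
\item \textbf{Tur\'an's theorem} \cite{turan}. A graph on $r$ vertices with no clique of size $m+1$ has at most $\max\sum_{p<q}e_pe_q$ edges, the maximum being over $e\in\mathbb N^m$ with sum $r$. In our notation this maximum is $r^2-c_m$.
\end{itemize}

\subsection{The Kronecker Floor}
We first reduce each layer to an $r\times r$ matrix. The matrices produced here and in Lemma~\ref{lem:peel} are shorted operators in the sense of \cite{anderson}; we verify directly the properties we need.

\begin{lemma}\label{lem:cut}
For $W\in\M$ there are positive definite $r\times r$ matrices $N_0,\dots,N_L$, with $N_0=\|\Phi\|^2I$ and $N_L=I$, such that
\[
A_l\succeq UN_lU^\top,\qquad B_l\succeq VSN_{l-1}^{-1}SV^\top\qquad(1\le l\le L).
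\]
\end{lemma}

\begin{proof}
At the two ends, $A_L=I\succeq UU^\top$ and $B_1=\Sigma\succeq\Psi^\top\Psi/\|\Phi\|^2=VSN_0^{-1}SV^\top$.

For $1\le l\le L-1$ let $X=W^{L:l+1}$ and $Y=W^{l:1}\Sigma^{1/2}$, so that $XY=\Psi$. Put $R=X^+U$, where $X^+$ is the pseudoinverse. The range of $U$ lies in that of $X$, so $XR=U$ and $R$ has full column rank. Define $N_l=(R^\top R)^{-1}$. Since $RN_lR^\top$ is an orthogonal projection,
\[
A_l=XX^\top\succeq XRN_lR^\top X^\top=UN_lU^\top .
\]
The matrix $X^+X$ is also an orthogonal projection, and $X^+XY=RSV^\top$. Hence
\[
B_{l+1}=Y^\top Y\succeq(RSV^\top)^\top(RSV^\top)=VSN_l^{-1}SV^\top. \qedhere
\]
\end{proof}

The next lemma is a matrix form of the arithmetic--geometric mean inequality across layers, which was used for the top eigenvalue in \cite{mulayoff}. It combines standard properties of the Karcher mean, and we give a direct proof.

\begin{lemma}\label{lem:amgm}
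Let $N_0,\dots,N_L\succ0$ with $N_0=aN_L$, and let $P$ be the Karcher mean of $N_1,\dots,N_L$. Then
\[
\sum_{l=1}^LN_l\otimes N_{l-1}^{-1}\succeq La^{-1/L}\,P\otimes P^{-1}.
\]
\end{lemma}

\begin{proof}
Put $Y_l=\log(P^{-1/2}N_lP^{-1/2})$ for $0\le l\le L$. Then $\sum_{l=1}^LY_l=0$ and $Y_0=Y_L+(\log a)I$. Multiplying the $l$-th summand on both sides by $P^{-1/2}\otimes P^{1/2}$ turns it into
\[
e^{Y_l}\otimes e^{-Y_{l-1}}=e^{T_l},\qquad T_l=Y_l\otimes I-I\otimes Y_{l-1}.
\]
The $T_l$ are symmetric, and $\sum_lT_l=Lx_0I$ with $x_0=-(\log a)/L$. The scalar inequality $e^x\ge e^{x_0}(1+x-x_0)$ gives $e^{T_l}\succeq e^{x_0}(I+T_l-x_0I)$. Summing over $l$ yields $\sum_le^{T_l}\succeq Le^{x_0}I$, which is the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:floor}]
By Lemma~\ref{lem:cut} and Lemma~\ref{lem:amgm} with $a=\|\Phi\|^2$,
\[
G\succeq(U\otimes VS)\Big(\sum_lN_l\otimes N_{l-1}^{-1}\Big)(U\otimes VS)^\top\succeq L\gamma\,\K_P .
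\]
For the second part take $W^1=P^{-1/2}U^\top\Phi$, $W^L=UP^{1/2}$, and $W^l=I_r$ for $1<l<L$. This network lies in $\M$. It has $A_l=UPU^\top$ for $l<L$ and $B_l=VSP^{-1}SV^\top$ for $l>1$. Therefore
\[
G-L\K_P=(UPU^\top)\otimes\Sigma+I\otimes(VSP^{-1}SV^\top)-2\K_P ,
\]
which does not depend on $L$.
\end{proof}

\subsection{Counting at Finite Depth}
The floor $\K_P$ can have as few as $r(r+1)/2$ eigenvalues of order one. To find the additional eigenvalues that survive at small depth, we use induction on $L$.

\begin{lemma}\label{lem:peel}
Let $\Sigma=I$, and let $W$ be any network of depth $L\ge1$ with product $M=W^{L:1}$. Suppose that $\|Mv\|\ge\|v\|$ for all $v$ in a $j$-dimensional subspace $E_0\subset\R^{d_0}$. Then $G\succeq I$ on a subspace of dimension at least $C_L(d_0,j,d_L)$.
\end{lemma}

\begin{proof}
If $L=1$, then $G=I$ and $C_1(d_0,j,d_1)=j(d_0+d_1-j)\le d_0d_1$.

Let $L\ge2$. Let $F\subset\R^{d_L}$ be spanned by the eigenvectors of $A_1$ with eigenvalue less than $1$, and put $h=d_L-\dim F$. Since $G\succeq A_1\otimes I$, we have $G\succeq I$ on $F^\perp\otimes\R^{d_0}$. If $h\ge j$ we are done, because the choice $e_1=j$ in \eqref{eq:C} gives $C_L(d_0,j,d_L)\le jd_0$. So assume $h<j$.

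\emph{A shallower network.} Choose a subspace $E\subset E_0\cap M^{-1}(F)$ of dimension $j-h$. For $1\le l\le L$ let $H_l=(W^{L:l+1})^{-1}(F)$, so $H_L=F$. Then $W^1E\subset H_1$ and $W^lH_{l-1}\subset H_l$. The restrictions of $W^2W^1,W^3,\dots,W^L$ thus form a network
\[
E\to H_2\to\dots\to H_L=F
\]
of depth $L-1$, with product $M|_E$. Its operator \eqref{eq:G} acts on $F\otimes E$ and equals
\[
G'=\widehat A_2\otimes I_E+\sum_{l=3}^L\widehat A_l\otimes B_l|_E,\qquad \widehat A_l=W^{L:l+1}\,\Pi_l\,(W^{L:l+1})^\top .
\]
Here $\Pi_l$ is the orthogonal projection onto $H_l$, and $B_l|_E$ is the compression of $B_l$ to $E$. Each $\widehat A_l$ has range in $F$ and satisfies $0\preceq\widehat A_l\preceq A_l$. By induction, $G'\succeq I$ on a subspace $\mathcal P\subset F\otimes E$ of dimension at least $C_{L-1}(j-h,j-h,d_L-h)$.

\emph{The first layer expands $E$.} For $v\in E$ the vector $y=Mv$ lies in $F$. Hence
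\[
\|y\|^2=\langle(W^{L:2})^\top y,\,W^1v\rangle\le(y^\top A_1y)^{1/2}\,\|W^1v\|\le\|y\|\,\|W^1v\| .
\]
So $\|W^1v\|\ge\|y\|\ge\|v\|$, that is, $B_2|_E\succeq I_E$.

\emph{Combining the two subspaces.} Let $Z=Z'+Z''$ with $Z'\in\mathcal P$ and $Z''\in F^\perp\otimes\R^{d_0}$. Since $F$ is invariant under $A_1$, we have $\langle Z,(A_1\otimes I)Z\rangle\ge\|Z''\|_F^2$. Since $\widehat A_lZ''=0$,
\[
\sum_{l\ge2}\langle Z,(A_l\otimes B_l)Z\rangle\ge\sum_{l\ge2}\langle Z',(\widehat A_l\otimes B_l)Z'\rangle\ge\langle Z',G'Z'\rangle\ge\|Z'\|_F^2 .
\]
Adding these bounds shows that $G\succeq I$ on a subspace of dimension at least
\[
hd_0+C_{L-1}(j-h,j-h,d_L-h).
\]
Let $e'$ attain the minimum defining the second term. Then $e=(h,e')$ gives exactly this value in \eqref{eq:C}, so the value is at least $C_L(d_0,j,d_L)$.
\end{proof}

We now construct minima that match this count.

\begin{lemma}\label{lem:diag}
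We have $\lambda^*_{C_L+1}=0$. Under Assumption~\ref{as:bal} we also have $\lambda^*_{C_{L+1}+1}\le1$.
\end{lemma}

\begin{proof}
Take $\theta>1$ and exponents $x_l(i)$, for $0\le l\le L$ and $1\le i\le r$, with $x_0(i)=x_L(i)=0$. Put $D_l=\diag_i(\theta^{x_l(i)/2})$ and
\[
W^1=D_1U^\top\Phi,\qquad W^l=D_lD_{l-1}^{-1}\quad(1<l<L),\qquad W^L=UD_{L-1}^{-1}.
\]
Then $W\in\M$, with $A_l=UD_l^{-2}U^\top$ for $l<L$ and $B_l=VSD_{l-1}^2SV^\top$ for $l>1$. Extend the columns of $U$ and $V$ to orthonormal bases $(u_i)$ and $(v_j)$. Then $G\preceq\max\{\|\Sigma\|,s_1^2\}\,G_0$, where $G_0$ is diagonal in the basis $u_i\otimes v_j$ with entries
\[
g_{ij}=\begin{cases}\sum_{l=1}^L\theta^{\,x_{l-1}(j)-x_l(i)},& i,j\le r,\\ \theta^{-x_1(i)},& i\le r<j,\\ \theta^{\,x_{L-1}(j)},& j\le r<i,\\ 0,& i,j>r.\end{cases}
\]
Under Assumption~\ref{as:bal}, $G=G_0$.

\emph{First claim.} Let $e\in\mathbb N^L$ attain $C_L$. Give each index $i\le r$ a class $\kappa_i\in\{1,\dots,L\}$, so that class $p$ has $e_p$ members. Set $x_l(i)=l$ for $l<\kappa_i$ and $x_l(i)=l-L$ for $l\ge\kappa_i$.

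Suppose $\kappa_i>\kappa_j$. If $l<\kappa_i$, then $x_l(i)=l$ and $x_{l-1}(j)\le l-1$. If $l\ge\kappa_i$, then $x_l(i)=l-L$ and $x_{l-1}(j)=l-1-L$. In both cases the $l$-th term of $g_{ij}$ is at most $1/\theta$. Also $x_1(i)=1$ when $\kappa_i>1$, and $x_{L-1}(j)=-1$ when $\kappa_j<L$. Thus $g_{ij}\le L/\theta$, except possibly in three cases:
\begin{itemize}
\item $i,j\le r$ and $\kappa_i\le\kappa_j$;
\item $i\le r<j$ and $i$ is in the lowest class;
\item $j\le r<i$ and $j$ is in the highest class.
\end{itemize}
The number of exceptions is $\sum_{p\le q}e_pe_q+e_1(d_0-r)+e_L(d_L-r)=C_L$. Letting $\theta\to\infty$ proves the first claim.

\emph{Second claim.} Use $L+1$ classes $\kappa_i\in\{0,\dots,L\}$, with sizes attaining $C_{L+1}$. Set $x_l(i)=\phi_l(\kappa_i)$, where
\[
\phi_l(\kappa)=\begin{cases}(\kappa-l)\,l,& l\le\kappa,\\ (\kappa-l)(L-l),& l\ge\kappa.\end{cases}
\]
We have $\phi_0=\phi_L=0$. Each $\phi_l$ is nondecreasing in $\kappa$, and
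\[
\phi_l(\kappa+1)-\phi_{l-1}(\kappa)=|\kappa+1-l| .
\]
So if $\kappa_i>\kappa_j$, one term of $g_{ij}$ is at most $1$ and the others are at most $1/\theta$. Also $\phi_1(\kappa)\ge0$ for $\kappa\ge1$, and $\phi_{L-1}(\kappa)\le0$ for $\kappa\le L-1$. Thus $g_{ij}\le1+L/\theta$ outside the same three cases, which now number $C_{L+1}$. Let $\theta\to\infty$.
\end{proof}

\subsection{Proofs of the Main Results}
\begin{proof}[Proof of Theorem~\ref{thm:main} (Forced Outliers)]
Fix $W\in\M$ and take $P$ from Lemma~\ref{lem:floor}.

\emph{Part 1.} We use the trace form $\tr(T^2)\le\|T\|_F^2$, as in the proof of Gerstenhaber's theorem on nilpotent spaces in \cite{mathes}. For a symmetric $r\times r$ matrix $X$ and $Z=UXV^\top$,
\[
\langle Z,\K_PZ\rangle=\|P^{1/2}XSP^{-1/2}\|_F^2\ge\tr\big((XS)^2\big)=\sum_{i,j}s_is_jX_{ij}^2 .
\]
On symmetric matrices, the last form has eigenvalues $s_is_j$ for $i\le j$. Since $\|Z\|_F=\|X\|_F$, Courant--Fischer gives the claim.

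\emph{Part 2.} Let $p_1,\dots,p_r$ be the eigenvalues of $P$. Let $\rho_k$ be the $k$-th largest of the $r^2$ ratios $p_i/p_j$. The matrix $SP^{-1}S$ has the same eigenvalues as $P^{-1/2}S^2P^{-1/2}\succeq s_r^2P^{-1}$. They can therefore be labelled $q_j$ with $q_j\ge s_r^2/p_j$. The nonzero eigenvalues of $\K_P$ are the products $p_iq_j$, so
\begin{equation}\label{eq:rho}
\lambda_k\ge\ell\rho_k\qquad(1\le k\le r^2).
\end{equation}
The multiset of ratios is invariant under inversion. Hence $\rho_k\rho_{r^2+1-k}=1$, and part 2 follows.

\emph{Part 3.} By \eqref{eq:rho} it suffices to show $\rho_1t^m\ge1$ for $t=\rho_{c_m}$. This is clear if $t\ge1$. If $t<1$, at least $r^2-c_m+1$ ordered pairs satisfy $p_i/p_j\le t$, and they give distinct edges $\{i,j\}$ of a graph on $r$ vertices. By Tur\'an's theorem this graph has a clique of size $m+1$. Order its vertices by increasing $p_i$. Each of the $m$ consecutive ratios is at least $1/t$, so $\rho_1\ge t^{-m}$.

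\emph{The limit.} By the first part of Lemma~\ref{lem:floor}, $\frac1L\inf_\M f\ge\gamma\inf_Pf(\lambda(\K_P))$, and $\gamma\to1$. By the second part and the continuity of $f$, we have $\limsup_L\frac1L\inf_\M f\le f(\lambda(\K_P))$ for each $P$. This proves \eqref{eq:limit}.

Finally take $P=\diag(\theta,\theta^2,\dots,\theta^r)$ and let $\theta\to\infty$. The nonzero eigenvalues of $\K_P$ are $\theta^{i-j}s_j^2$. Of these, $r(r-1)/2$ tend to infinity, $r$ equal $s_1^2,\dots,s_r^2$, and the rest tend to zero. Together with part 1 and \eqref{eq:limit}, this gives the last statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count} (Exact Count)]
Let $\beta=\lambda_{\min}(\Sigma)$. Replace $W^1$ by $W^1\Sigma^{1/2}/\sqrt\beta$, and let $\widetilde G$ be the operator \eqref{eq:G} of the new network with identity covariance. The terms of $G$ and $\beta\widetilde G$ agree for $l\ge2$, and $\Sigma\succeq\beta I$. So $G\succeq\beta\widetilde G$.

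The new product is $\Psi/\sqrt\beta$, whose $j$-th singular value is $\sigma=s_j/\sqrt\beta$. Dividing every layer by $\sigma^{1/L}$ divides $\widetilde G$ by $\sigma^{2-2/L}$. Lemma~\ref{lem:peel} then applies with $E_0=\operatorname{span}(v_1,\dots,v_j)$, and gives
\[
\lambda_{C_L(d_0,j,d_L)}(W)\ge\beta\sigma^{2-2/L}=\beta^{1/L}s_j^{2-2/L}.
\]
The case $j=r$ shows $\lambda_k^*>0$ for $k\le C_L$. Lemma~\ref{lem:diag} shows $\lambda_k^*=0$ for $k>C_L$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bal} (Balanced Data)]
Here $\gamma=1$, $\ell=L$ and $\Phi=UV^\top$.

\emph{Part 1.} The network of Lemma~\ref{lem:diag} with all exponents zero has the spectrum \eqref{eq:source}, so $\lambda_k^*\le L$ for all $k$. Theorem~\ref{thm:main} gives $\lambda_k^*\ge L$ for $k\le r(r+1)/2$. Theorem~\ref{thm:count} gives $\lambda_k^*\ge1$ for $k\le C_L$ and $\lambda_k^*=0$ for larger $k$. Lemma~\ref{lem:diag} gives $\lambda_k^*\le1$ for $k>C_{L+1}$. If $L>r$, then $C_{L+1}=r(r+1)/2$, so no index is left over.

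\emph{Part 2.} Let $P$ have eigenvalues $1,\theta,\dots,\theta^m$, with multiplicities as equal as possible. All of them occur, since $m+1\le r$. Then $\rho_1=\theta^m$, and exactly $r^2-c_{m+1}$ ratios are at most $1/\theta$. Hence $\rho_k\le1/\theta$ for $k>c_{m+1}$. The inequality $\rho_1\rho_{c_m}^m\ge1$ proved above gives $\rho_k\ge1/\theta$ for $k\le c_m$. The second part of Lemma~\ref{lem:floor} now supplies the required minima.

\emph{Part 3.} Complete $U$ and $V$ to orthogonal matrices $[U,U_\perp]$ and $[V,V_\perp]$. Take
\[
W^1=\begin{bmatrix}V^\top\\ \sqrt{L-1}\,V_\perp^\top\end{bmatrix},\qquad W^L=\begin{bmatrix}U&\sqrt{L-1}\,U_\perp\end{bmatrix},
\]
and let every other layer be $I_r$ padded with zeros. The product is $\Phi$. All $A_l$ act as the identity on the range of $U$, and all $B_l$ act as the identity on the range of $V$. On the range of $V_\perp$, the matrices $B_1$ and $B_2$ act as $1$ and $L-1$, and the other $B_l$ vanish. On the range of $U_\perp$, the matrices $A_L$ and $A_{L-1}$ act as $1$ and $L-1$, and the other $A_l$ vanish. Since $L\ge4$, the sets $\{1,2\}$ and $\{L-1,L\}$ are disjoint. Thus $u_i\otimes v_j$ has eigenvalue $L$ if $\min\{i,j\}\le r$, and eigenvalue $0$ otherwise.
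\end{proof}

\end{document}
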